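\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[One hidden layer]{Approximation of functions by one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every measurable function $f\colon[-1,1]^n\to[-1,1]$ is computed by a network with \emph{one} hidden layer of $O_{d,r}(\eps^{-2})$ neurons, up to an error whose correlation with every network of width $d$ and depth $r$ is at most $\eps$. The bound is independent of $f$ and $n$. The order $\eps^{-2}$ cannot be improved at any depth, and for fixed $d\geq4$ the optimal width of a single hidden layer is $2^{\Theta(r)}\eps^{-2}$.
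\end{abstract}

\maketitle

Networks with one hidden layer have been known to be universal approximators since the work of Cybenko \cite{cy} and others, but they may need exponentially many neurons to reproduce a small deep network \cite{es,te}. Thom \cite{th} proposed to measure the error of an approximation by its correlation with observing networks of width $d$ and depth $r$. His main theorem says that any function from the hypercube to $[-1,1]$ can be approximated in this sense, to precision $\eps$, by a network of width $2^md$ and depth $r+m$, where $m=\lceil\eps^{-2}\rceil$. The best bound known to us comes from the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{ttv}. It uses a truncated linear combination of $O(\eps^{-2})$ observers and so gives width $O(d\eps^{-2})$ and depth $r+1$. For constructions that use the observers as black boxes, this number of observers is optimal \cite{ccl}. In these results, and in refinements such as \cite{bg,dt}, the approximating network is assembled from the observers and inherits their depth. We show that on the hypercube one hidden layer suffices against observers of every depth, with no loss in the order $\eps^{-2}$. We also prove lower bounds of this order without any black-box assumption.

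\vspace{0.2cm}

We work in the setting of \cite{th}. Let $\mu$ be the uniform probability measure on $W_n=[-1,1]^n$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(W_n,\mu)$. Fix $q\geq1$ and put $\beta(x)=\max(-1,\min(1,x))$. A \emph{neuron} is a function $w\mapsto\beta(a\cdot w+b)$ with weights $a_i\in[-q,q]$ and bias $b\in\R$. A function is \emph{$(d|r)$-representable} if it is a composition
$$W_n\to W_{d_1}\to\cdots\to W_{d_r}\to W_1,\qquad d_1,\dots,d_r\leq d,$$
of maps whose coordinates are neurons. Thus $r$ counts the hidden layers. We set
$$\sigma_{(d|r)}(f,g)=\sup\{|\langle f-g,h\rangle| : h\text{ is $(d|r)$-representable}\},$$
and call $f-g$ \emph{$(\eps,d|r)$-invisible} if this number is at most $\eps$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line and do not depend on $q$.

Let $D(\eps,d,r)$ be the least $D$ such that, for all $n$, every measurable $f\colon W_n\to[-1,1]$ is within $\sigma_{(d|r)}$-distance $\eps$ of a $(D|1)$-representable function. Theorems \ref{main} and \ref{lower} below give
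$$c\,2^{r/3}\,\eps^{-2}\ \leq\ D(\eps,d,r)\ \leq\ 36^{dr}(2d)^{Cd}\,\eps^{-2}.$$
The upper bound holds for all $d\geq1$, $r\geq0$ and $\eps\leq1$. The lower bound holds for $d\geq4$, $r\geq1$ and $\eps$ below an absolute constant. Compared with \cite{ttv}, the price of using one hidden layer is therefore a larger constant, and its exponential growth in $r$ is unavoidable. We do not know whether its exponential growth in $d$ is necessary.

We will repeatedly use the degree one case of the Carbery--Wright inequality \cite{cw}. For a convex set $K\subset W_n$ of positive measure, let $\mu_K$ be the uniform probability measure on $K$ and $\|\cdot\|_K$ the norm of $L^2(\mu_K)$. Then every affine function $\ell\neq0$ satisfies
\begin{equation}\label{cw}
\mu_K\big(|\ell|\leq s\|\ell\|_K\big)\leq Cs\qquad(s>0).
\end{equation}

\vspace{0.2cm}

Let us first construct the network. The \emph{slope} of an affine function $a\cdot w+b$ is $\max_i|a_i|$. For $k\geq0$, let $\Xi_k$ be the set of functions $b+\sum_{i=1}^k\lambda_i\beta(\ell_i)$, where $b\in\R$, $|\lambda_i|\leq1$, and the $\ell_i$ are affine of slope at most $1$. Fix a measurable $f\colon W_n\to[-1,1]$ and an integer $D\geq1$, and put $\delta=D^{-1/2}$. The next lemma is a variant of the energy argument of \cite{ttv}. For the convex loss see \cite{gh}, and for a penalty on the number of neurons see \cite{bg}. What matters to us is the factor $\|v\|$ in the conclusion.

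\begin{lemma}\label{energy}
There exists $u\in\Xi_D$ such that $F=f-\beta(u)$ satisfies
$$|\langle F,v\rangle|\leq\sqrt{2k}\,\delta\|v\|+k\Lambda\delta^2$$
for all $k\geq1$, $\Lambda>0$ and $v\in\Lambda\cdot\Xi_k$.
\end{lemma}

\begin{proof}
Put $B(x)=\int_0^x\beta$ and $\Phi(u)=\int(B(u)-fu)\,d\mu$. Then $\Phi(0)=0$, and $\Phi\geq-1/2$ because $B(x)\geq|x|-1/2$. Since $\beta$ is $1$-Lipschitz,
$$\Phi(u+v)\leq\Phi(u)-\langle f-\beta(u),v\rangle+\tfrac12\|v\|^2.$$
Among the pairs $(m,u)$ with $u\in\Xi_m$, choose one for which $\Phi(u)+m\delta^2/2$ is non-positive and within $\delta^2/2$ of its infimum. Then $m\leq D$. For $v\in\Xi_k$, comparison with $(m+k,u+v)$ gives
$$\langle F,v\rangle\leq\tfrac12\|v\|^2+(k+1)\delta^2/2\leq\tfrac12\|v\|^2+k\delta^2.$$
We apply this to $\pm tv\in\Xi_{k\lceil t\rceil}$, where $t>0$, and obtain
$$|\langle F,v\rangle|\leq t\|v\|^2/2+k\delta^2/t+k\delta^2.$$
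The infimum over $t$ gives the claim for $\Lambda=1$. The general case follows by scaling.
\end{proof}

We keep this $F$ until the end of the proof of Theorem \ref{main}, and note that $|F|\leq2$. The observers played no part in its construction. To see that it is nevertheless invisible to them, we test it first against ridge functions and then against polyhedra.

\begin{lemma}\label{ridge}
Let $\rho\in C^2(\R)$ be supported in $[-1,1]$ with $|\rho''|\leq1$. Let $\Lambda\geq1$ and let $\ell,\tilde\ell$ be affine of slope at most $\Lambda$. Then
\begin{align}
|\langle F,\rho(\ell)\rangle|&\leq C\big(\delta\,\mu(|\ell|\leq1)^{1/2}+\Lambda\delta^2\big),\label{r1}\\
|\langle F,\rho(\ell)-\rho(\tilde\ell)\rangle|&\leq C\big(\delta\,\|\ell-\tilde\ell\|+\Lambda\delta^2\big).\label{r2}
\end{align}
\end{lemma}

\begin{proof}
For $t\in[-1,1]$, the function
$$G_t(x)=\tfrac{1-t}2(x+1)_+-(x-t)_++\tfrac{1+t}2(x-1)_+$$
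is $1$-Lipschitz, bounded by $1$ and supported in $[-1,1]$. Since $\rho''$ is orthogonal to affine functions, $\rho=-\int_{-1}^1\rho''(t)G_t\,dt$. The three coefficients in $G_t$ add up to zero, so we may replace each $(x-a)_+$ by
$$(x-a)_+-(x-1-2\Lambda)_+=L+L\,\beta\Big(\frac{x-a}L-1\Big),\qquad L=\Lambda+\frac{1-a}2\in[\Lambda,2\Lambda].$$
Hence $G_t(\ell)\in2\Lambda\cdot\Xi_3$ and $G_t(\ell)-G_t(\tilde\ell)\in2\Lambda\cdot\Xi_6$. The norms of these functions are at most $\mu(|\ell|\leq1)^{1/2}$ and $\|\ell-\tilde\ell\|$, respectively. Now apply Lemma \ref{energy} and integrate over $t$.
\end{proof}

\begin{lemma}\label{poly}
If $P$ is the intersection of $W_n$ with $k\geq1$ half-spaces, then
$$|\langle F,1_P\rangle|\leq(2k)^{Ck}\delta.$$
\end{lemma}

The use of Radon inversion to produce one hidden layer is classical, see \cite{it}. However, even simple piecewise affine functions can need infinite total weight in such a representation \cite{ow}. We will therefore invert dyadic pieces of $1_P$ separately, and use small $L^2$-norms to make their contributions summable.

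\begin{proof}
Repeating half-spaces, we may assume that $k\geq3$ is odd. Up to a null set, $P=\{\ell_1>0,\dots,\ell_k>0\}$ with affine functions normalized by $\|\ell_i\|=1$. Their slopes are at most $\sqrt3$, since $\|a\cdot w+b\|^2=|a|^2/3+b^2$.

Fix a smooth non-decreasing function $\vartheta$ which is $0$ on $(-\infty,1/2]$, is $1$ on $[1,\infty)$, and satisfies $|\vartheta^{(p)}|\leq C^{p+1}(p!)^2$ for all $p$. Such cut-off functions exist by \cite[Theorem 1.3.5]{ho}. The function $\chi(x)=\vartheta(x)-\vartheta(x/2)$ is non-negative and supported in $[1/2,2]$, and $\sum_{p\in\mathbb Z}\chi(2^px)=1$ for $x>0$. Put $\Psi(y)=\prod_{i=1}^k\chi(y_i)$. For $j\in\mathbb Z^k$, define
$$Y_j=(2^{j_1}\ell_1,\dots,2^{j_k}\ell_k),\qquad\Psi_j=\Psi\circ Y_j,\qquad J(j)=\max(0,j_1,\dots,j_k).$$
Then $1_P=\sum_j\Psi_j$. We first show that
\begin{equation}\label{piece}
|\langle F,\Psi_j\rangle|\leq k^{Ck}\big(\delta\,2^{-|j|_\infty/4}+\delta^2\,2^{J(j)}\big).
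\end{equation}

Let $\mathcal R\Psi(\theta,t)$ be the integral of $\Psi$ over the hyperplane $\theta\cdot y=t$. In odd dimension, Radon's inversion formula \cite[Chapter I]{he} reads
$$\Psi(y)=\frac{(-1)^{(k-1)/2}\,|S^{k-1}|}{2(2\pi)^{k-1}}\int_{S^{k-1}}(\partial_t^{k-1}\mathcal R\Psi)(\theta,\theta\cdot y)\,d\theta,$$
where $d\theta$ is the uniform probability measure. The support of $\Psi$ lies in the ball of radius $2\sqrt k$. Moreover, $\partial_t^{k+1}\mathcal R\Psi$ is the hyperplane integral of $(\theta\cdot\nabla)^{k+1}\Psi$, which is bounded by $k^{(k+1)/2}C^{2k+1}((k+1)!)^2$. Consequently,
\begin{equation}\label{radon}
\Psi(y)=\int_{S^{k-1}}\rho_\theta\Big(\frac{\theta\cdot y}{2\sqrt k}\Big)\,d\theta\qquad(y\in\R^k),
\end{equation}
where $\rho_\theta$ is smooth, supported in $[-1,1]$, and $|\rho_\theta''|\leq k^{Ck}$. The affine function $\ell_\theta=\theta\cdot Y_j/(2\sqrt k)$ has slope at most $2^{J(j)}$. Choose $i$ with $|j_i|=|j|_\infty$.

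Suppose that $j_i\geq0$. A coordinate of $\theta$ has density at most $\sqrt k$. So, for fixed $y$, the set of $\theta$ with $|\theta\cdot y|\leq2\sqrt k$ has measure at most $\min(1,4k/|y|)\leq(4k/|y_i|)^{1/2}$. By Fubini's theorem and \eqref{cw},
$$\int\mu(|\ell_\theta|\leq1)\,d\theta\leq2\sqrt k\,2^{-j_i/2}\int|\ell_i|^{-1/2}d\mu\leq C\sqrt k\,2^{-j_i/2}.$$
Now \eqref{piece} follows from \eqref{radon}, \eqref{r1} and the Cauchy--Schwarz inequality.

Suppose that $j_i<0$. Define $\tilde\ell_\theta$ like $\ell_\theta$, but with the $i$-th coordinate of $Y_j$ replaced by zero. Since $\Psi$ vanishes on $\{y_i=0\}$, formula \eqref{radon} gives
$$\Psi_j=\int\big(\rho_\theta(\ell_\theta)-\rho_\theta(\tilde\ell_\theta)\big)\,d\theta.$$
As $\|\ell_\theta-\tilde\ell_\theta\|\leq2^{j_i}$, we obtain \eqref{piece} from \eqref{r2}.

Let $E_j=\{w\in W_n: Y_j(w)\in[1/2,2]^k\}$ and $p_j=\mu(E_j)$. Besides \eqref{piece}, we have the trivial bound $|\langle F,\Psi_j\rangle|\leq2p_j$. Also
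$$\sum_j2^{-|j|_\infty/4}\leq\Big(\sum_{p\in\mathbb Z}2^{-|p|/(4k)}\Big)^k\leq(Ck)^k.$$
It therefore remains to prove that
\begin{equation}\label{rest}
\sum_j\min\big(p_j,\delta^22^{J(j)}\big)\leq k^{Ck}\delta.
\end{equation}
Let $K\subset W_n$ be convex of positive measure, and define $m_i\in\R$ by $\|\ell_i\|_K=2^{-m_i}$. On $E_j$ we have $2^{-j_i-1}\leq|\ell_i|\leq2^{-j_i+1}$. Thus \eqref{cw} and Markov's inequality give $\mu_K(E_j)\leq C2^{-|j_i-m_i|}$ for every $i$. Taking the geometric mean over $i$ and summing over $j$, we find
\begin{equation}\label{quarter}
\sum_j\mu(K\cap E_j)^{1/4}\leq(Ck)^k\mu(K)^{1/4}.
\end{equation}
If $J(j)=J\geq1$, then $E_j$ lies in one of the $k$ convex sets $W_n\cap\{|\ell_i|\leq2^{1-J}\}$, each of measure at most $C2^{-J}$ by \eqref{cw}. We apply \eqref{quarter} to these sets, and to $K=W_n$ when $J=0$. For every $J\geq0$, this gives
\begin{align*}
\sum_{j:\,J(j)=J}\min(p_j,\delta^22^J)&\leq\min(C2^{-J},\delta^22^J)^{3/4}\sum_{j:\,J(j)=J}p_j^{1/4}\\
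&\leq k^{Ck}\min\big(2^{-J},\delta^{3/2}2^{J/2}\big).
\end{align*}
Splitting the sum over $J$ at $2^J=1/\delta$ leaves two geometric series, each at most $C\delta$. This proves \eqref{rest}.
\end{proof}

We can now prove the main result. One and the same network works for all $d$ and $r$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds with $\Gamma(d,r)=6^{dr}(2d)^{Cd}$. Let $n,D\geq1$ and let $f\colon W_n\to[-1,1]$ be measurable. Then there is a function $g\colon W_n\to[-1,1]$ such that
\begin{enumerate}
\item $\sigma_{(d|r)}(f,g)\leq\Gamma(d,r)/\sqrt D$ for all $d\geq1$, $r\geq0$ and $q\geq1$, and
\item $g$ is $(D|1)$-representable, with all weights in $[-1,1]$.
\end{enumerate}
In particular, for every $\eps>0$, the function $f$ is the sum of a $(\lceil\Gamma(d,r)^2\eps^{-2}\rceil\,|\,1)$-representable function and an $(\eps,d|r)$-invisible function.
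\end{theorem}

\begin{proof}
Take $g=\beta(u)$ with $u$ from Lemma \ref{energy}, so that the second assertion holds. Let $h$ be $(d|r)$-representable. Its first layer involves at most $d$ linear forms. Hence $h=H\circ A$, where $A\colon\R^n\to\R^e$ is linear and onto, $1\leq e\leq d$, and $H$ is computed by a network with real weights and at most $dr$ hidden neurons.

Record for each hidden neuron whether its input lies in $(-\infty,-1)$, $[-1,1]$ or $(1,\infty)$. This partitions $\R^e$ into at most $3^{dr}$ sets. By induction over the layers, each set is defined by at most $2dr$ affine inequalities, and the input of the output neuron is affine on it. Let $\Delta\subset\R^e$ be a simplex containing $A(W_n)$, and let $t\in(-1,1)$. Up to null sets, $\Delta\cap\{H>t\}$ is then a disjoint union of at most $3^{dr}$ polytopes, each with at most $M=2dr+d+2\leq3d\,2^r$ facets.

An $e$-dimensional polytope with at most $M$ facets can be dissected into at most $M^e$ simplices. Indeed, each facet has at most $M$ facets itself, so we can dissect the facets inductively and take cones from an interior point. Preimages of null sets under $A$ are null. Hence $\{h>t\}$ is, up to null sets, a disjoint union of at most $6^{dr}(3d)^d$ sets, each cut out of $W_n$ by at most $d+1$ half-spaces. We apply Lemma \ref{poly} to these sets and to $W_n$ itself. Since $h=-1+\int_{-1}^11_{\{h>t\}}\,dt$, we conclude that $|\langle F,h\rangle|\leq6^{dr}(2d)^{Cd}\delta$.
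\end{proof}

\vspace{0.2cm}

We turn to lower bounds. The aim is to show that a narrow network $g$ correlates poorly with a sum of cosines. We will approximate this sum by the divergence of a vector field along which $g$ varies slowly, and then integrate by parts.

Consider affine functions $t_j(w)=a_j\cdot w-c_j$ with $|a_j|=1$, for $1\leq j\leq m$, among which are the $2n$ functions $w_i\pm1$. We call this family \emph{generic} if, for every $w\in\R^n$, the vectors $a_j$ with $t_j(w)=0$ are linearly independent. The hyperplanes $t_j=0$ cut $W_n$ into convex polytopes, which we call \emph{cells}. For $\eta>0$ and a constant symmetric matrix $B_0\succeq I$, set
\begin{equation}\label{defQ}
Q(w)=\Big(B_0+\sum_{j=1}^m\frac{\eta^2}{t_j(w)^2}\,a_ja_j^\top\Big)^{-1},
\end{equation}
so that $0\preceq Q\preceq B_0^{-1}\preceq I$. We write $y'$ for the Jacobian matrix of a vector field $y$ and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm.

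\begin{lemma}\label{barrier}
For a generic family, $Q$ extends smoothly to $\R^n$, and $Qa_j=0$ wherever $t_j=0$. For every smooth vector field $y$ and every cell $K$, the field $Qy$ is tangent to the facets of $K$, and
$$\int_K(\dv Qy)^2\,d\mu\leq\int_K\Big(\|y'\|_{HS}+\frac2\eta(y\cdot Qy)^{1/2}\Big)^2d\mu.$$
\end{lemma}

The sum in \eqref{defQ} is the Hessian of a logarithmic barrier. The matrix estimate in the following proof is its strong self-concordance, which we take from Laddha, Lee and Vempala \cite[Lemma 5.1]{llv} and reprove in the form needed.

\begin{proof}
Let $A$ have rows $a_j^\top$, and put $\Theta=\operatorname{diag}(t_j^2/\eta^2)$ and $G=AB_0^{-1}A^\top+\Theta$. By genericity, $G$ is positive definite at every point. The Woodbury identity gives
$$Q=B_0^{-1}-B_0^{-1}A^\top G^{-1}AB_0^{-1},\qquad AQ=\Theta G^{-1}AB_0^{-1}.$$
This proves smoothness, the vanishing of $Qa_j$, and the tangency of $v=Qy$.

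On a facet with normal $a_j$, differentiating $a_j\cdot v=0$ along $v$ shows that $v'v$ is tangent as well. The field $(\dv v)v-v'v$ has divergence $(\dv v)^2-\tr((v')^2)$. Hence
$$\int_K(\dv v)^2\,d\mu=\int_K\tr((v')^2)\,d\mu.$$
In the interior of $K$, differentiation of \eqref{defQ} gives $v'=Q(y'+E)$, where
$$E=\sum_jx_j\frac{\eta^2}{t_j^2}\,a_ja_j^\top,\qquad x_j=\frac{2\,a_j\cdot Qy}{t_j}.$$
Therefore
$$\tr((v')^2)\leq\|Q^{1/2}(y'+E)Q^{1/2}\|_{HS}^2\leq\big(\|y'\|_{HS}+\|Q^{1/2}EQ^{1/2}\|_{HS}\big)^2.$$
The vectors $b_j=\eta Q^{1/2}a_j/t_j$ satisfy $\sum_jb_jb_j^\top\preceq I$, so that $\sum_i(b_i\cdot b_j)^2\leq|b_j|^2\leq1$. Using $2x_ix_j\leq x_i^2+x_j^2$, we get
\begin{align*}
\|Q^{1/2}EQ^{1/2}\|_{HS}^2&=\sum_{i,j}x_ix_j(b_i\cdot b_j)^2\leq\sum_jx_j^2\\
&=\frac4{\eta^2}\sum_j(b_j\cdot Q^{1/2}y)^2\leq\frac4{\eta^2}\,y\cdot Qy.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{corr}
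Let $T\geq2$ be an integer and $S(w)=\sum_{i=1}^n\cos(\pi Tw_i)$.
\begin{enumerate}
\item[(a)] If $g$ is $(D|s)$-representable for some $s$, then $\langle g,S\rangle^2\leq C(D+nT^{-1/3})$.
\item[(b)] If $g$ is $(D|1)$-representable, then $\langle g,S\rangle^2\leq C(D+n)T^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), let the $t_j$ be just the $m=2n$ functions $w_i\pm1$. Let $\Pi$ be the orthogonal projection onto the span of the weight vectors of the first layer, so that $\rk\Pi\leq D$.

In case (b), put $\Pi=0$ and add the hyperplanes on which the input of a non-constant hidden neuron equals $\pm1$. Then $2n\leq m\leq2n+2D$. We may assume that the family is generic. Indeed, a subfamily with a common zero contains at most one hyperplane from each parallel pair. A linear relation among its normals must then involve a neuron, and it imposes a non-trivial affine equation on the biases. These finitely many equations can be avoided by a small perturbation, and $\langle g,S\rangle$ is continuous in the biases.

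In both cases, define $Q$ with $\eta=T^{-2/3}$ and $B_0=I+\lambda\Pi$, where $\lambda>0$. Put
$$\kappa=\pi T,\qquad z(w)=(\sin\kappa w_1,\dots,\sin\kappa w_n),\qquad R=\kappa^{-1}\dv(Qz).$$
We show that $R$ is close to $S$, uniformly in $\lambda$, and almost orthogonal to $g$.

Lemma \ref{barrier}, applied to $y=z/\kappa$ and summed over the cells, gives $\|R\|\leq\sqrt{n/2}+\sqrt n\,T^{-1/3}$. Since $\nabla S=-\kappa z$, the divergence theorem gives $\langle S,R\rangle=\int z\cdot Qz\,d\mu$. As $\|S\|^2=\int|z|^2d\mu=n/2$, it follows that
\begin{equation}\label{SR}
\|S-R\|^2\leq2\int z\cdot(I-Q)z\,d\mu+CnT^{-1/3}.
\end{equation}

To estimate the integral, we dominate $I-Q$ by one of finitely many constant matrices. Put $\zeta=T^{-1/2}$ and $J(w)=\{j:|t_j(w)|\leq\zeta\}$. Since $\|t_j\|^2\geq1/3$, inequality \eqref{cw} gives $\int|J(w)|\,d\mu\leq Cm\zeta$. Let $M=(\eta/\zeta)^2\sum_ja_ja_j^\top$, which has trace $mT^{-1/3}$. For $J\subset\{1,\dots,m\}$, let $\Pi_J$ be the orthogonal projection onto the span of the range of $\Pi$ and the $a_j$ with $j\in J$. Define the increasing limit
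$$P_J=\lim_{x\to\infty}\big(I-(I+M+x\Pi_J)^{-1}\big).$$
Then $0\preceq P_J\preceq I$, and $I-Q(w)\preceq P_{J(w)}$ almost everywhere, because inversion reverses the order of positive definite matrices. The matrix $P_J$ is the sum of $I-(I+M)^{-1}\preceq M$ and a positive contraction of rank at most $\rk\Pi_J$. Hence
$$\tr P_J\leq\rk\Pi+|J|+mT^{-1/3}.$$
The coordinates of $z$ are independent, centered and bounded by $1$, so Hoeffding's lemma gives $\int e^{x\cdot z}d\mu\leq e^{|x|^2/2}$. For a constant matrix $0\preceq P\preceq I$ and a standard Gaussian vector $\gamma$, we deduce
$$\int e^{z\cdot Pz/4}d\mu=\mathbb E\int e^{z\cdot P^{1/2}\gamma/\sqrt2}d\mu\leq\mathbb E\,e^{\gamma\cdot P\gamma/4}=\det(I-P/2)^{-1/2}\leq e^{\tr P/2}.$$
Summing over the possible values of $J(w)$, we obtain
$$\int\exp\big(\tfrac14z\cdot P_{J(w)}z-\tfrac12\tr P_{J(w)}\big)\,\zeta^{|J(w)|}\,d\mu\leq\sum_J\zeta^{|J|}\leq e^{m\zeta}.$$
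Jensen's inequality now yields
$$\int z\cdot P_{J(w)}z\,d\mu\leq2\int\tr P_{J(w)}\,d\mu+4\log(1/\zeta)\int|J(w)|\,d\mu+4m\zeta.$$
Since $\zeta(1+\log(1/\zeta))\leq CT^{-1/3}$, we conclude from \eqref{SR} that
\begin{equation}\label{close}
\|S-R\|^2\leq C\big(\rk\Pi+mT^{-1/3}\big).
\end{equation}

Next, $g$ is Lipschitz and $z\cdot Qz\leq n$, so integration by parts gives
\begin{equation}\label{gR}
|\langle g,R\rangle|=\frac1\kappa\Big|\int\nabla g\cdot Qz\,d\mu\Big|\leq\frac{\sqrt n}\kappa\int(\nabla g\cdot Q\nabla g)^{1/2}d\mu.
\end{equation}
In case (a), $\nabla g$ lies in the range of $\Pi$, and hence $\nabla g\cdot Q\nabla g\leq|\nabla g|^2/(1+\lambda)$. So $\langle g,R\rangle\to0$ as $\lambda\to\infty$, and (a) follows from \eqref{close} and $\|g\|\leq1$.

In case (b), on each cell $K$ we have $g=\beta(\ell)$ with $\ell$ affine. Suppose that $a=\nabla\ell\neq0$, as otherwise $K$ contributes nothing to \eqref{gR}. Put $X=\int a\cdot Qa\,d\mu_K$ and $U=\dv(Qa)$. Lemma \ref{barrier} gives $\|U\|_K\leq2\sqrt X/\eta$, and the divergence theorem gives $X=-\int\ell U\,d\mu_K\leq\|\ell\|_K\|U\|_K$. Together these imply $\|U\|_K\leq4\|\ell\|_K/\eta^2$, and therefore
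$$\int\beta'(\ell)\,a\cdot Qa\,d\mu_K=-\int\beta(\ell)U\,d\mu_K\leq4\|\ell\|_K/\eta^2.$$
On the other hand, $\int\beta'(\ell)\,d\mu_K=\mu_K(|\ell|\leq1)\leq C/\|\ell\|_K$ by \eqref{cw}. The Cauchy--Schwarz inequality shows that
$$\int(\nabla g\cdot Q\nabla g)^{1/2}d\mu_K=\int\beta'(\ell)(a\cdot Qa)^{1/2}d\mu_K\leq C/\eta.$$
Averaging over the cells in \eqref{gR}, we get $|\langle g,R\rangle|\leq C\sqrt n\,T^{-1/3}$. Together with \eqref{close}, this proves (b).
\end{proof}

The first part of the next theorem shows that the order $\eps^{-2}$ in Theorem \ref{main} is optimal, and that the hidden layer cannot be omitted. For $r\geq1$, it also shows that the width $O(d\eps^{-2})$ obtained from \cite{ttv} is optimal when the depth is unrestricted. The second part shows that the cost of removing depth multiplies $\eps^{-2}$.

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0>0$ such that the following holds for all $0<\eps\leq\eps_0$, all $d,r\geq1$ and all $q\geq1$.
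\begin{enumerate}
\item There are $n$ and a measurable $f\colon W_n\to[-1,1]$ such that, for every $s\geq0$, any $(D|s)$-representable $g$ with $\sigma_{(d|1)}(f,g)\leq\eps$ has $D\geq c\,d\,\eps^{-2}$. For $d=1$, the same statement holds with $\sigma_{(1|0)}$.
\item There are $n$ and a measurable $f\colon W_n\to[-1,1]$ such that any $(D|1)$-representable $g$ with $\sigma_{(4|r)}(f,g)\leq\eps$ has $D\geq c\,2^{r/3}\eps^{-2}$.
\end{enumerate}
\end{theorem}

The observers in the second part are built from iterated tent maps, following Telgarsky \cite{te}.

\begin{proof}
Let $C_0$ be the constant of Lemma \ref{corr}, and fix an even integer $T_0\geq2$ with $C_0T_0^{-1/3}\leq1/50$. For $T\geq T_0$ and $n$ to be chosen, let $S$ be as in that lemma and put $f=\operatorname{sign}S$. Expanding the fourth power shows that $\int S^4d\mu\leq3\|S\|^4$. By H\"older's inequality, $\langle f,S\rangle=\int|S|\,d\mu\geq\|S\|/\sqrt3\geq\frac25\sqrt n$. If
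\begin{equation}\label{goal}
\langle f-g,S\rangle\leq\tfrac15\sqrt n,
\end{equation}
then $\langle g,S\rangle^2\geq n/25$. In this case Lemma \ref{corr} gives $D\geq n/(50C_0)$ at any depth, and $D\geq T^{1/3}n/(50C_0)$ for one hidden layer. So it suffices to establish \eqref{goal} for suitably large $n$ and $T$.

Let $\psi(x)=\cos(\pi T_0x)$ and $L=\int_{-1}^1|\psi''|$. Thus $L\geq1$ is an absolute constant. For $x,t\in[-1,1]$ we have $(x-t)_+=1+\beta(x-t-1)$. Since $\psi(-1)=1$ and $\psi'(\pm1)=0$, Taylor's formula gives
\begin{equation}\label{taylor}
\psi(x)=1+\int_{-1}^1\psi''(t)\,\beta(x-t-1)\,dt.
\end{equation}

For the second part, take $T=2^{r-1}T_0$ and consider the self-map
$$\tau(x)=1-2|x|=\beta(2x+1)-\beta(2x-1)-1$$
of $[-1,1]$, with iterates $\tau^k$. For even $p$ we have $\cos(\pi p\tau(x))=\cos(2\pi px)$, and hence $\cos(\pi Tx)=\psi(\tau^{r-1}(x))$. The function $\beta(\tau^{r-1}(w_i)-t-1)$ is $(4|r)$-representable with weights in $\{0,\pm1\}$. Indeed, put two copies of $w_i$ in the first hidden layer, and two copies of each of $\beta(2\tau^{k-2}(w_i)\pm1)$ in the $k$-th, for $2\leq k\leq r$. The constant $1$ is representable as well, so \eqref{taylor} gives $\langle f-g,S\rangle\leq n(1+L)\eps$. Thus \eqref{goal} holds for $n=\lfloor(5(1+L)\eps)^{-2}\rfloor$, which is at least $c\eps^{-2}$ if $\eps_0$ is small. This proves the second part. When $r=1$, the observers just used are single neurons, which also proves the assertion about $\sigma_{(1|0)}$.

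For the first part, take $T=T_0$, $\alpha=1/(80L)$, $N=\lfloor\alpha^4\eps^{-2}\rfloor$ and $n=dN$. Let $\varphi_t$ be the function $\beta(x-t-1)$ minus its mean on $[-1,1]$. Since $\psi$ has mean zero, \eqref{taylor} gives
$$S=\int_{-1}^1\psi''(t)\sum_{i=1}^n\varphi_t(w_i)\,dt.$$
Fix $t$ and split the coordinates into $N$ blocks of size $d$. For a block $b$, put $V_b=d^{-1/2}\sum_{i\in b}\varphi_t(w_i)$ and $h_b=\beta(\alpha V_b)$. Then $h_b$ is $(d|1)$-representable, and $\int V_b^4d\mu\leq48$ because $|\varphi_t|\leq2$. The functions
$$e_b=V_b-\alpha^{-1}\Big(h_b-\int h_b\,d\mu\Big)$$
are independent and centered. They satisfy $\|e_b\|\leq7\alpha$, since $|x-\beta(x)|\leq x^2$. Using $\|f-g\|\leq2$, we obtain
$$\Big|\Big\langle f-g,\sum_{i=1}^n\varphi_t(w_i)\Big\rangle\Big|\leq\sqrt d\,\Big(\frac{2N\eps}\alpha+14\alpha\sqrt N\Big)\leq16\alpha\sqrt n.$$
Integration over $t$ gives \eqref{goal}, and $n\geq cd\eps^{-2}$ if $\eps_0$ is small.
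\end{proof}

Finally, unlike the argument of \cite{ttv}, Theorem \ref{main} does not extend to arbitrary probability measures. Let $s_1,s_2$ be uniform signs and let $a_1,a_2$ be uniform in $[0,1]$, all independent. Let $\nu$ be the law of the point of $W_{2N}$ whose first $N$ coordinates equal $s_1N^{a_1-1}$ and whose last $N$ coordinates equal $s_2N^{a_2-1}$. Each $s_i$ is computed by a neuron, so
$$f=s_1s_2=\beta\big(\beta(s_1+s_2-1)+\beta(-s_1-s_2-1)+1\big)$$
is $(2|2)$-representable. Any neuron has the form $\varphi=\beta(s_1x_1+s_2x_2+b)$ with $x_i=\gamma_iN^{a_i}$. Let $N\to\infty$. With probability $1-o(1)$, uniformly in $\gamma_1,\gamma_2,b$, either some $|x_i|$ is at most $1/\log N$, or one of $|x_1|,|x_2|,|b|$ exceeds both the others and $1$ by a factor $\log N$. In both cases, the average of $f\varphi$ over the four sign patterns is $o(1)$. Now let $g=\beta(u)$ be $(D|1)$-representable, with $D$ and $q$ fixed. Then the average $\bar u$ of $fu$ over the signs tends to zero in $L^1$. The average of $fg=\beta(fu)$ is at most $1/2+|\bar u|$, because either one of the four values of $fu$ is at most $-1$, or $\beta(fu)\leq fu$ at all four. Hence $\int f(f-g)\,d\nu\geq1/2-o(1)$, and for $\eps<1/2$ no width independent of the dimension suffices for these measures.

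\end{document}
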